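\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A counting argument for the breakdown of Gaussian critical values in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kock and Preinerstorfer showed that, for observations with only~$m$ moments, a max-type test with Gaussian critical values can have asymptotic size one once the dimension exceeds~$n^{m/2-1}$ by a power of the sample size~$n$. We give a short proof that counts the large entries of the data matrix. Chebyshev's and Markov's inequalities take the place of large deviation and extreme value theory.
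\end{abstract}

\section{Introduction}
Consider i.i.d.~random vectors~$\bm{X}_1,\dots,\bm{X}_n$ in~$\R^d$ with mean zero and identity covariance matrix, where~$d=d(n)$. Write~$\bm{S}_n=n^{-1/2}\sum_{i=1}^n\bm{X}_i$ and let~$\bm{Z}\sim\mathsf{N}_d(\bm{0}_d,\mathbf{I}_d)$. Following \cite{cck2013}, a large literature has given conditions under which quantiles of~$\max_{1\leq j\leq d}\bm{Z}_j$ can serve as critical values for~$\max_{1\leq j\leq d}\bm{S}_{nj}$; see \cite{cckk2023} for a survey. The main theorem of \cite{kp2023} marks the limit of this approach. For each~$m>2$ there is a distribution with~$m$ finite moments under which the resulting test has asymptotic size one if~$d$ grows at least like~$n^{m/2-1+\eps}$ for some~$\eps>0$.\footnote{This is their Theorem~2.1. Their Theorem~2.2, on the validity of the Gaussian approximation below the threshold when~$m\geq4$, is a special case of a result in \cite{cckk2023} and is not our subject.}

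Their proof builds on Remark~2 of \cite{zw2017}, who exhibited the failure of the Gaussian approximation at the point~$\sqrt{2\ln d}$. Both arguments write the cdf of~$\max_{1\leq j\leq d}\bm{S}_{nj}$ as the~$d$th power of the cdf of~$\bm{S}_{n1}$. They then evaluate the tail of~$\bm{S}_{n1}$ by A.~V.~Nagaev's large deviation theorem for regularly varying summands, see Theorem~1.9 in \cite{nagaev1979}. To place the critical value in the required large deviation range, \cite{kp2023} also use the Gumbel expansion for Gaussian maxima from \cite{llr1983}.\footnote{One can bypass this expansion by noting that the critical values are eventually below~$\sqrt{2\ln d}$ and appealing to the calculation of \cite{zw2017}. That route still rests on Nagaev's theorem. Precise large deviations also underlie the limit theorems for maxima of independent random walks in \cite{my2020}.}

We show that the tail of~$\bm{S}_{n1}$ need not be evaluated, or even bounded from below. Regard the data as an~$n\times d$ matrix and call an entry \emph{large} if it exceeds~$2u\sqrt n$. If~$\max_{1\leq j\leq d}\bm{S}_{nj}\leq u$, then \emph{every} large entry is offset by the other entries of its column, which must sum to less than~$-u\sqrt n$. But by Chebyshev's inequality this happens, in expectation, to at most a fraction~$u^{-2}$ of the large entries. So it suffices that~$u$ and the expected number of large entries both diverge. This has the following advantages:
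\begin{enumerate}
\item \emph{No large deviation theory is used.} The only tail to be computed is that of a single entry.
\item \emph{No extreme value theory is used.} All we need to know about the critical values is that they are eventually smaller than~$\ln d$.
\item \emph{The cdf of the maximum is never factorized.} As a by-product, the coordinates need only be pairwise independent.
\end{enumerate}

The ingredients are classical. That one big summand makes a sum big, unless the others offset it, is the standard idea behind lower bounds for tails of sums; see Section~V.5 of \cite{feller1971} for symmetric summands, and \cite{nagaev1979} and \cite{rozovskii2002} for lower bounds under finite variances. Inserting such a bound into the product formula would give another elementary proof. In deriving those bounds one has to deal with the possibility of several big summands. Counting large entries over the whole matrix removes both that step and the product formula. The count itself is handled as in the second moment and alteration methods of probabilistic combinatorics, cf.~\cite{as2016}. The proofs are in the Appendix.

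\section{The breakdown at Gaussian critical values}\label{sec:main}
For~$\alpha\in(0,1)$, let~$c_d(\alpha)$ be any real sequence with
\begin{align}\label{eq:crit}
\P\Big(\max_{1\leq j\leq d}\bm{Z}_j>c_d(\alpha)\Big)\to\alpha\qquad\text{as }d\to\infty.
\end{align}
The result to be proved is Theorem~2.1 of \cite{kp2023}. We prove it for their distribution~$P_m$, which is recalled in Section~\ref{sec:dist}.

\begin{theorem}\label{thm:main}
For every~$m\in(2,\infty)$ there is a distribution~$P_m$ on~$\R$, depending only on~$m$, with mean zero, variance one and finite~$m$th absolute moment, for which the following holds. Let the~$\bm{X}_{ij}$ be i.i.d.~with distribution~$P_m$, let~$\alpha\in(0,1)$, and let~$c_d(\alpha)$ satisfy~\eqref{eq:crit}. If
\begin{align}\label{eq:rate}
\limsup_{n\to\infty}\frac{d}{n^{m/2-1+\eps}}>0\qquad\text{for some }\eps\in(0,\infty),
\end{align}
then
\begin{align}\label{eq:main}
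\limsup_{n\to\infty}\bigg[\P\Big(\max_{1\leq j\leq d}\bm{S}_{nj}>c_d(\alpha)\Big)-\P\Big(\max_{1\leq j\leq d}\bm{Z}_j>c_d(\alpha)\Big)\bigg]=1-\alpha.
\end{align}
\end{theorem}

We deduce Theorem~\ref{thm:main} from the following inequality, which records the counting argument and holds for all~$n$ and~$d$.

\begin{theorem}\label{thm:count}
Let~$\bm{X}_1,\dots,\bm{X}_n$ be independent random vectors in~$\R^d$ whose entries are pairwise independent and share a distribution with mean zero and variance one. If~$u>0$ and~$\lambda(u):=nd\,\P(\bm{X}_{11}>2u\sqrt n)>0$, then
\begin{align}\label{eq:count}
\P\Big(\max_{1\leq j\leq d}\bm{S}_{nj}\leq u\Big)\leq\frac{1}{\sqrt{\lambda(u)}}+\frac{1}{u^2}.
\end{align}
\end{theorem}

\section{Consequences for max-type tests}\label{sec:tests}
Consider the test that rejects~$H_0:\E\bm{X}_1=\bm{0}_d$ when~$\max_{1\leq j\leq d}\bm{S}_{nj}>c_d(\alpha)$. The proof of Theorem~\ref{thm:main} shows that under~\eqref{eq:rate} there is a subsequence along which~$d\to\infty$ and
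\begin{align}\label{eq:log}
\P\Big(\max_{1\leq j\leq d}\bm{S}_{nj}>\ln d\Big)\to1,
\end{align}
although~$H_0$ is true. Of~$P_m$ it uses only the mean, the variance and the lower tail bound~\eqref{eq:tail} below. Thus, neither symmetry nor regular variation matters for the loss of size control, and pairwise independence of the coordinates is enough.

The form of the critical value matters little as well. By~\eqref{eq:log}, any critical value that is eventually at most~$\ln d$ leads to asymptotic size one, and the same is true for the larger statistic~$\max_{1\leq j\leq d}|\bm{S}_{nj}|$. Applying the union bound~\eqref{eq:gauss} to~$\bm{Z}$ and~$-\bm{Z}$ shows that this covers two-sided Gaussian critical values, which gives Remark~3.1 of \cite{kp2023}.

\begin{remark}
Inequality~\eqref{eq:count} also recovers the finer condition of \cite{zw2017}, logarithmic factors included. That condition is
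\begin{align*}
r_n:=\frac{d}{n^{m/2-1}(\ln d)^{m/2+2}}\to\infty.
\end{align*}
It implies~$\ln n=O(\ln d)$. Hence, for~$u=\sqrt{2\ln d}$ and entries distributed as~$P_m$, formula~\eqref{eq:Y} shows that~$\lambda(u)$ is eventually at least a positive constant times~$r_n$, and~\eqref{eq:count} gives~$\P(\max_{j}\bm{S}_{nj}>u)\to1$. Moreover,~$\P(\max_j\bm{Z}_j>u)\leq d\,e^{-u^2/2}/u=1/u\to0$, so~$c_d(\alpha)<u$ eventually. Therefore~\eqref{eq:main} holds under this condition too.
\end{remark}

\section{Appendix}
\subsection{The distributions~$P_m$}\label{sec:dist}
We use the construction of \cite{zw2017} in the form given by \cite{kp2023}. Let~$Y$ be a symmetric random variable with
\begin{align}\label{eq:Y}
\P(|Y|>y)=\frac{1}{y^{m}(1\vee\ln y)^{2}}\qquad\text{for }y\geq1.
\end{align}
Then~$|Y|>1$ almost surely and
\begin{align*}
\E|Y|^m=1+m\int_1^\infty\frac{dy}{y(1\vee\ln y)^2}=1+2m.
\end{align*}
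Let~$P_m$ be the distribution of~$Y/\sqrt{\E Y^2}$. It has mean zero, variance one and finite~$m$th absolute moment. Since logarithms grow more slowly than powers,~\eqref{eq:Y} implies that for each~$q>m$
\begin{align}\label{eq:tail}
P_m\big((x,\infty)\big)\geq x^{-q}\qquad\text{for all sufficiently large }x.
\end{align}

\subsection{Proof of Theorem~\ref{thm:main}}
By the union bound and Markov's inequality,
\begin{align}\label{eq:gauss}
\P\Big(\max_{1\leq j\leq d}\bm{Z}_j>\ln d\Big)\leq d\,\frac{\E e^{2\bm{Z}_1}}{d^2}=\frac{e^2}{d}.
\end{align}
As~$\alpha>0$, comparison with~\eqref{eq:crit} gives~$c_d(\alpha)<\ln d$ for all large~$d$.

Put~$q=m+\eps$ and~$\theta=(q/2-1)/(m/2-1+\eps)\in(0,1)$. By~\eqref{eq:rate} there are a constant~$K$ and a subsequence along which~$n^{q/2-1}\leq Kd^{\theta}$. Along it~$d\to\infty$, and~\eqref{eq:tail} eventually yields
\begin{align*}
\lambda(\ln d)\geq\frac{nd}{(2\sqrt n\ln d)^{q}}\geq\frac{d^{1-\theta}}{K(2\ln d)^q}\to\infty.
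\end{align*}
Theorem~\ref{thm:count} with~$u=\ln d$ now gives~\eqref{eq:log}. Since~$c_d(\alpha)<\ln d$ eventually, the difference in~\eqref{eq:main} tends to~$1-\alpha$ along this subsequence.

No subsequence has a larger limit. Indeed, after passing to a further subsequence, either~$d\to\infty$ and the limit is at most~$1-\alpha$ by~\eqref{eq:crit}, or~$d$ is constant and the limit is zero by the classical central limit theorem.\qed

\subsection{Proof of Theorem~\ref{thm:count}}
Write~$\lambda=\lambda(u)$,~$t=u\sqrt n$ and~$R_{ij}=\sum_{k\neq i}\bm{X}_{kj}$. Count the large entries, and those among them that are offset:
\begin{align*}
N=\sum_{i,j}\ind(\bm{X}_{ij}>2t),\qquad N'=\sum_{i,j}\ind(\bm{X}_{ij}>2t,\ R_{ij}<-t).
\end{align*}
The count~$N$ has mean~$\lambda$ and is a sum of pairwise independent indicators, so~$\E|N-\lambda|\leq\sqrt{\operatorname{Var}N}\leq\sqrt\lambda$. Each~$R_{ij}$ is independent of~$\bm{X}_{ij}$ and has mean zero and variance~$n-1$, so Chebyshev's inequality gives~$\E N'\leq\lambda/u^2$.

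On the event~$A=\{\max_{1\leq j\leq d}\bm{S}_{nj}\leq u\}$ we have~$\bm{X}_{ij}+R_{ij}\leq t$ for all~$i$ and~$j$, and hence~$N=N'$. Therefore
\begin{align*}
\lambda\ind_A\leq|N-\lambda|+N'.
\end{align*}
Taking expectations and dividing by~$\lambda$ proves~\eqref{eq:count}.\qed

\end{document}
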